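# A Short Proof of the Alber–Butnariu–Ryazantseva Theorems on Regularized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alber, Butnariu and Ryazantseva proved two convergence theorems for the Browder–Tikhonov regularization of variational inequalities on Mosco convergent sets. The space is reflexive, smooth and strictly convex. The operators are monotone, demiclosed and convex valued, and the constraint sets lie in the interiors of their domains. We derive both theorems from one inequality, obtained by testing the regularized problem on a segment that ends at its solution. No maximal monotone operator theory is needed. The proof also gives more. If the data errors are of smaller order than the regularization parameter, with the sets converging in the fast Mosco sense, then solvability of the original problem already implies weak convergence to its minimal-norm solution. The convergence is strong in spaces with the Kadeč-Klee property.

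**Mathematics Subject Classification (2020):** Primary 47J06, 47J20; Secondary 47H05, 47H14.

**Key words:** Monotone operator, Variational inequality, Browder–Tikhonov regularization, Mosco convergence, Minty's lemma.

## 1 Introduction

Throughout, $X$ is a real Banach space which is reflexive, smooth and strictly convex, and $J:X\to X^*$ is its normalized duality mapping. We are given $f\in X^*$, a monotone operator $A:X\to 2^{X^*}$, and a nonempty closed convex set $\Omega\subseteq\operatorname{Int}(\operatorname{Dom}A)$. The problem is to solve

$$\langle Ax-f,\,y-x\rangle\ge 0,\quad\forall y\in\Omega. \tag{1}$$

A point $x\in\Omega$ is a *solution* if a single element of $Ax$ satisfies the inequality for all $y\in\Omega$. We write $\mathcal S$ for the set of solutions. We assume that $A$ is convex valued and s-w-demiclosed on $\operatorname{Int}(\operatorname{Dom}A)$. Here an operator $B$ is *s-w-demiclosed on* $K$ if the relations $u^n\in K$, $\eta^n\in Bu^n$, $u^n\to u\in K$ and $\eta^n\rightharpoonup\eta$ imply $\eta\in Bu$.

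When only approximations $A_k,f^k,\Omega_k$ of the data are known, the method of Tikhonov [13] and Browder [4] replaces (1) by

$$\langle (A_k+\alpha_kJ)x-f^k,\,y-x\rangle\ge 0,\quad\forall y\in\Omega_k, \tag{2}$$

where $\alpha_k>0$ and $\alpha_k\to0$. One asks whether the solutions $x^k\in\Omega_k$ of (2) approach $\mathcal S$. Mosco [9] studied this question under more restrictive conditions on the operators. Ryazantseva [11] and Alber and Notik [2] treated sets converging in the Hausdorff metric. The monograph [3] is a general reference.

The results we reprove are Theorems 3.1 and 3.2 of Alber, Butnariu and Ryazantseva [1]. The first concerns Mosco convergent sets and errors of order $O(\alpha_k)$ in $A$ and $f$. It identifies the weak accumulation points of a bounded sequence $\{x^k\}$ as solutions, and it gives three sufficient conditions for boundedness. The second concerns fast Mosco convergence and errors of order $o(\alpha_k)$. It shows that a bounded sequence $\{x^k\}$ converges weakly to the minimal-norm solution, and strongly if $X$ has the Kadeč-Klee property. We know of no earlier simplification of the proof in [1], so we compare our argument with that one.

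The difficulty is that $A$ need not be bounded on bounded sets. In [1] it is met by estimating the operators at $x^k$. That proof introduces a second sequence of variational inequalities, compares their solutions with $x^k$, and bounds suitable elements of $A_kx^k$. It also rests on maximal monotone extensions and on Rockafellar's sum and surjectivity theorems.

We never estimate an operator at $x^k$. Monotonicity transfers (2) to any point $w$ on a segment joining a point of $\Omega_k$ to $x^k$ (Lemma 4.1), and we are free to choose $w$.

- A point $w$ close to a fixed point of $\Omega$ lies where $A$ is bounded. This choice gives all the convergence statements.
- A point $w$ of large prescribed norm gives boundedness of $\{x^k\}$ under either growth condition on $A$. The remaining boundedness criterion is the case where $w$ is the initial point of the segment.

In the first choice the test points stay bounded whatever $x^k$ does. As a result, the boundedness hypothesis of the second theorem can be replaced by $\mathcal S\neq\emptyset$, which is not shown in [1]. Testing along segments is an idea of Minty [8], and reduction to a large ball is familiar from Hartman and Stampacchia [7]. Our contribution is the use of these devices in place of the a priori estimates of [1].

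Section 2 proves the classical facts we need, including unique solvability of (2), from separation, weak compactness and uniform boundedness. Section 3 states the theorems, and Section 4 proves them.

## 2 Preliminaries

The mapping $J$ is the Gâteaux derivative of the strictly convex function $\frac12\|\cdot\|^2$, so it is strictly monotone. Since $\langle Jx,x\rangle=\|x\|^2$ and $\|Jx\|_*=\|x\|$, we have

$$\langle Jx,x-z\rangle\ge\|x\|\,(\|x\|-\|z\|). \tag{3}$$

By a weak accumulation point of a sequence we mean the weak limit of a subsequence. The space has the *Kadeč-Klee property* if $u^n\rightharpoonup u$ and $\|u^n\|\to\|u\|$ imply $u^n\to u$.

The three lemmas of this section are known, and we prove them only to make the paper self-contained. The first is Rockafellar's local boundedness theorem [10], with a proof in the manner of Fitzpatrick, Hess and Kato [6].

**LEMMA 2.1.** *Let $B:X\to2^{X^*}$ be monotone and let $y\in\operatorname{Int}(\operatorname{Dom}B)$. There are $r\in(0,1)$ and $M\geq 0$ such that, whenever $\|x-y\|\le2r$, the set $Bx$ is nonempty and its elements have norm at most $M$.*

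**Proof.** Otherwise there are $y^n\to y$ and $\eta^n\in By^n$ with $\|\eta^n\|_*\to\infty$. Put $\lambda_n=1+\|\eta^n\|_*\|y^n-y\|$. For each sufficiently small $h\in X$ choose $\theta\in B(y+h)$. Monotonicity gives

$$\langle\eta^n,h\rangle\le\langle\eta^n,y^n-y\rangle+\langle\theta,y+h-y^n\rangle\le C_h\lambda_n,$$

with $C_h$ independent of $n$. The same applies to $-h$, so $\{\eta^n/\lambda_n\}$ is bounded by the uniform boundedness principle. This contradicts $\lambda_n/\|\eta^n\|_*\to0$. □

The second is a form of the theorem of the alternative of Fan, Glicksberg and Hoffman [5].

**LEMMA 2.2.** *Let $K$ be a nonempty closed convex subset of a reflexive space. Let $\mathcal G$ be a family of continuous convex functions on $K$, at least one of which has bounded sublevel sets. If every finite convex combination of members of $\mathcal G$ is nonpositive somewhere in $K$, then all members of $\mathcal G$ are nonpositive at a common point of $K$.*

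**Proof.** The sets $\{x\in K:g(x)\le\delta\}$, with $g\in\mathcal G$ and $\delta>0$, are weakly closed, and at least one is weakly compact. If they have no common point, there are therefore $g_1,\dots,g_n\in\mathcal G$ and $\delta>0$ with $\max_ig_i>\delta$ on $K$. The convex set

$$\{s\in\mathbb R^n:\text{ for some }x\in K,\ s_i\ge g_i(x)\text{ for all }i\}$$

is then disjoint from $(-\infty,\delta]^n$. Separating these two sets gives $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_ig_i\ge\delta$ on $K$, contrary to the hypothesis. □

The third combines Minty's characterization of solutions with solvability of the regularized problem. The symmetrization in its proof goes back to Minty [8]. For the minimax approach to such results, see Simons [12].

**LEMMA 2.3.** *Let $B:X\to2^{X^*}$ be monotone, and let it be convex valued and s-w-demiclosed on a nonempty closed convex set $K\subseteq\operatorname{Int}(\operatorname{Dom}B)$. Let $\alpha\ge0$ and $\varphi=\frac\alpha2\|\cdot\|^2$.*

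*(i) A point $x\in K$ solves*

$$\langle Bx+\alpha Jx,\,y-x\rangle\ge0,\quad\forall y\in K, \tag{4}$$

*if and only if*

$$g_{y,\eta}(x):=\langle\eta,x-y\rangle+\varphi(x)-\varphi(y)\le0,\quad\forall y\in K,\ \forall\eta\in By. \tag{5}$$

*In particular, the solution set is closed and convex.*

*(ii) If $\alpha>0$, then (4) has exactly one solution.*

**Proof.** (i) If $x$ solves (4) with $\xi\in Bx$, then monotonicity of $B$ and convexity of $\varphi$ give $g_{y,\eta}(x)\le\langle\xi+\alpha Jx,x-y\rangle\le0$.

Conversely, assume (5) and fix $y\in K$. For $y^n=x+(y-x)/n$ and $\eta^n\in By^n$ we get

$$\langle\eta^n,x-y\rangle\le n\,(\varphi(y^n)-\varphi(x))\longrightarrow\alpha\langle Jx,y-x\rangle.$$

By Lemma 2.1 and demiclosedness, $\{\eta^n\}$ has a weak accumulation point in $Bx$. Hence the affine function $\xi\mapsto\langle\xi+\alpha Jx,x-y\rangle$ is nonpositive somewhere in $Bx$. As $y$ ranges over $K$, these functions form a family closed under convex combinations. The convex set $Bx$ is bounded by Lemma 2.1 and closed by demiclosedness. Lemma 2.2, applied on $Bx$, gives one $\xi$ that works for every $y$.

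(ii) The functions $g_{y,\eta}$ are continuous and convex, with bounded sublevel sets. Take finitely many of them, with weights $\lambda_i\geq0$ of sum one. At $x=\sum\lambda_iy_i\in K$, convexity of $\varphi$ gives

$$\sum_i\lambda_ig_{y_i,\eta_i}(x)\le\sum_{i,j}\lambda_i\lambda_j\langle\eta_i,y_j-y_i\rangle=-\frac12\sum_{i,j}\lambda_i\lambda_j\langle\eta_i-\eta_j,y_i-y_j\rangle\le0.$$

By Lemma 2.2 and (i), a solution exists. If $x$ and $x'$ are solutions, test each with the other and add. This yields $\langle Jx-Jx',x-x'\rangle\le0$, so $x=x'$. □

We now write out in sequential form the two notions of convergence, taken from [9] and [1] respectively.

**DEFINITION 2.1.** The sets $\Omega_k$ are *M-convergent* to $\Omega$ if:

- (M1) every $y\in\Omega$ is the strong limit of points $z^k\in\Omega_k$;
- (M2) whenever points $w^k\in\Omega_k$ converge weakly along a subsequence of indices, their limit lies in $\Omega$.

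They are *fast M-convergent* to $\Omega$ relative to $\{\alpha_k\}$ if:

- (F1) for every $y\in\Omega$ there are $z^k\in\Omega_k$ with $\|z^k-y\|=o(\alpha_k)$;
- (F2) whenever points $w^k\in\Omega_k$ converge weakly along a subsequence of indices, there are $u^k\in\Omega$ such that $(w^k-u^k)/\alpha_k\rightharpoonup0$ along a further subsequence.

Since $\alpha_k\to0$ and $\Omega$ is weakly closed, (F1) implies (M1) and (F2) implies (M2).

## 3 The Main Results

We keep the hypotheses of Section 1 on $X$, $A$, $f$, $\Omega$ and $\{\alpha_k\}$. The assumptions on the perturbed data are those of [1], and $\mathcal H$ denotes the Hausdorff distance.

**ASSUMPTION A1.** *For every $k$, we have $f^k\in X^*$, and $\Omega_k\subseteq\operatorname{Int}(\operatorname{Dom}A)\cap\operatorname{Int}(\operatorname{Dom}A_k)$ is nonempty, closed and convex. The operator $A_k$ is monotone, and on $\Omega_k$ it is convex valued and s-w-demiclosed.*

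By Lemma 2.3(ii) with $B=A_k-f^k$, problem (2) then has a unique solution $x^k$.

**ASSUMPTION A2.** *The sets $\Omega_k$ are M-convergent to $\Omega$, and $\|f^k-f\|_*=O(\alpha_k)$. There is a function $q$, bounded on bounded sets, such that $\mathcal H(A_kx,Ax)\le q(x)\alpha_k$ for all $k$ and all $x\in\Omega_k$.*

**THEOREM 3.1.** *Assume **A1** and **A2**.*

*(a) Every weak accumulation point of $\{x^k\}$ solves (1). Such points exist if $\{x^k\}$ is bounded.*

*(b) If $\mathcal S=\emptyset$, then $\|x^k\|\to\infty$.*

*(c) Each of the following conditions implies that $\{x^k\}$ is bounded.*

**(C1)** *All the sets*

$$L_\beta(A)=\{x\in\operatorname{Dom}A:\ \|\xi\|_*\le\beta\|x\|\text{ for every }\xi\in Ax\},\qquad\beta>0,$$

*are bounded.*

**(C2)** *Some bounded sequence of points $v^k\in\Omega_k$ satisfies $\operatorname{dist}_*(f^k,A_kv^k)=O(\alpha_k)$.*

**(C3)** *The operator $A$ is coercive at some $a\in X$. That is, $\langle\psi^n,u^n-a\rangle/\|u^n\|\to\infty$ whenever $\psi^n\in Au^n$ and $\|u^n\|\to\infty$.*

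This contains [1, Theorem 3.1]. There the point $a$ must lie in every $\Omega_k$, and (b) asserts only unboundedness. Convergence of the whole sequence is obtained under a stronger assumption.

**ASSUMPTION A3.** *The sets $\Omega_k$ are fast M-convergent to $\Omega$ relative to $\{\alpha_k\}$, and $\|f^k-f\|_*=o(\alpha_k)$. There are positive numbers $\beta_k=o(\alpha_k)$ and a function $p$, bounded on bounded sets, such that $\mathcal H(A_kx,Ax)\le p(x)\beta_k$ for all $k$ and all $x\in\operatorname{Dom}A$.*

Assumption **A3** implies **A2**. By Lemma 2.3(i), the set $\mathcal S$ is closed and convex. If it is nonempty, reflexivity and strict convexity give it a unique element $\bar x$ of minimal norm.

**THEOREM 3.2.** *Assume **A1** and **A3**.*

*(a) The sequence $\{x^k\}$ is bounded if and only if $\mathcal S\ne\emptyset$. In that case $x^k\rightharpoonup\bar x$ and $\|x^k\|\to\|\bar x\|$.*

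*(b) If the equivalent conditions in (a) hold and $X$ has the Kadeč-Klee property, then $x^k\to\bar x$.*

*(c) Each of **(C1)**, **(C2)**, **(C3)** implies that $\mathcal S\neq\emptyset$ and $x^k\rightharpoonup\bar x$, with strong convergence if $X$ has the Kadeč-Klee property.*

This contains [1, Theorem 3.2] and adds that solvability implies boundedness.

## 4 Proofs of the Main Results

Assumptions **A1** and **A2** are in force throughout this section. For $R>0$ put

$$\varepsilon_k(R)=\|f^k-f\|_*+\sup\{\mathcal H(A_kx,Ax):x\in\Omega_k,\ \|x\|\le R\},$$

with $\sup\emptyset=0$. For fixed $R$ we have $\varepsilon_k(R)\to0$, and under **A3** we have $\varepsilon_k(R)=o(\alpha_k)$.

The next lemma is the only place where we use that $x^k$ solves (2).

**LEMMA 4.1.** *Let $z\in\Omega_k$, $0\le t<1$ and $w=z+t(x^k-z)$. For every $g\in X^*$,*

$$\langle g,x^k-z\rangle+\alpha_k\|x^k\|\,(\|x^k\|-\|z\|)\le\operatorname{dist}_*(g+f^k,A_kw)\,\|x^k-z\|. \tag{6}$$

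*In particular, if $\|w\|\le R$, then for every $\omega\in Aw$,*

$$\langle\omega-f,x^k-z\rangle+\alpha_k\|x^k\|\,(\|x^k\|-\|z\|)\le\varepsilon_k(R)\,\|x^k-z\|. \tag{7}$$

**Proof.** Let $x^k$ solve (2) with $\xi^k\in A_kx^k$. Since $w\in\Omega_k$ and $A_k$ is monotone, every $\eta\in A_kw$ satisfies

$$\langle\eta-f^k+\alpha_kJx^k,x^k-w\rangle\le\langle\xi^k-f^k+\alpha_kJx^k,x^k-w\rangle\le0.$$

As $x^k-w=(1-t)(x^k-z)$, it follows that

$$\langle g+\alpha_kJx^k,x^k-z\rangle\le\|g+f^k-\eta\|_*\,\|x^k-z\|.$$

Take the infimum over $\eta$ and use (3) to get (6). The choice $g=\omega-f$ gives (7). □

We first take a step so short that $w$ stays in a ball on which $A$ is bounded. No bound on $x^k$ is assumed.

**LEMMA 4.2.** *Let $y\in\Omega$ and $\zeta\in Ay$, and let $z^k\in\Omega_k$ converge to $y$. Let $r,M$ be given by Lemma 2.1 for $A$ at $y$, and put*

$$t_k=\frac r{1+\|x^k-z^k\|},\qquad w^k=z^k+t_k(x^k-z^k)\in\Omega_k.$$

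*For all large $k$ we have $\|w^k-y\|\le2r$ and*

$$t_k\Big[\langle\zeta-f,x^k-z^k\rangle+\alpha_k\|x^k\|\,(\|x^k\|-\|z^k\|)\Big]\le\varepsilon_k(\|y\|+2)+2M\|z^k-y\|. \tag{8}$$

**Proof.** We have $t_k\|x^k-z^k\|\le r<1$. Hence $\|w^k-y\|\le2r$ as soon as $\|z^k-y\|\le r$. Choose $\omega\in Aw^k$. Both $\omega$ and $\zeta$ have norm at most $M$, so

$$0\le\langle\omega-\zeta,w^k-y\rangle\le t_k\langle\omega-\zeta,x^k-z^k\rangle+2M\|z^k-y\|.$$

Add this to $t_k$ times (7), taken with $z=z^k$, $w=w^k$ and $R=\|y\|+2$. □

Since $X$ is reflexive, the next lemma proves parts (a) and (b) of Theorem 3.1.

**LEMMA 4.3.** *If $x^k\rightharpoonup x$ along a subsequence, then $x\in\mathcal S$.*

**Proof.** By (M2), $x\in\Omega$. Let $y\in\Omega$ and $\zeta\in Ay$, and take $z^k\to y$ from (M1). Along the subsequence $x^k$ is bounded, so $t_k$ is bounded away from zero. Dividing (8) by $t_k$ and passing to the limit gives $\langle\zeta-f,x-y\rangle\le0$. Now apply Lemma 2.3(i) with $B=A-f$ and $\alpha=0$. □

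For Theorem 3.1(c) we return to Lemma 4.1 and choose other points of the segment.

**LEMMA 4.4.** *If $\{x^k\}$ is unbounded, then **(C1)**, **(C2)** and **(C3)** all fail.*

**Proof.** Under **(C2)**, inequality (6) with $g=0$, $t=0$ and $z=v^k$ gives

$$\|x^k\|\,(\|x^k\|-\|v^k\|)\le C\,(\|x^k\|+\|v^k\|)$$

for a constant $C$. This bounds $\{x^k\}$, so **(C2)** fails.

Now fix $y\in\Omega$, take $z^k\to y$ from (M1), and take $r,M$ from Lemma 2.1 for $A$ at $y$. Put

$$c=2(\|f\|_*+1),\qquad\beta=(c+3M)/r.$$

Given any $R\ge\|y\|+1$, choose $k$ with $\|x^k\|>R$, $\varepsilon_k(R)\le1$ and $\|z^k-y\|\le r$. Write $z=z^k$. Since $\|z\|<R<\|x^k\|$, there is $t\in(0,1)$ for which $w=z+t(x^k-z)$ has norm $R$. This point lies in $\Omega_k\subseteq\operatorname{Dom}A$.

Let $\omega$ be any element of $Aw$. The second term in (7) is nonnegative. Dropping it and multiplying by $t$, we get

$$\langle\omega,w-z\rangle\le(\|f\|_*+1)\|w-z\|\le cR. \tag{9}$$

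For $\|h\|\le r$ choose $\theta\in A(z+h)$. Then $\|\theta\|_*\le M$, and monotonicity gives

$$\langle\omega,h\rangle\le\langle\omega,w-z\rangle-\langle\theta,w-z-h\rangle\le(c+3M)R. \tag{10}$$

Hence $\|\omega\|_*\le\beta\|w\|$ for every $\omega\in Aw$, that is, $w\in L_\beta(A)$. Combining this bound with (9), we obtain for every $a\in X$

$$\frac{\langle\omega,w-a\rangle}{\|w\|}\le c+\beta\|z-a\|\le c+\beta(\|y-a\|+1).$$

The norm $\|w\|=R$ can be arbitrarily large, while $c$ and $\beta$ do not depend on $R$. Thus **(C1)** and **(C3)** fail. □

The computation (10) is the one behind the Alber–Notik inequality ([2]; see [1, Lemma 2.5]). Applied at the intermediate point $w$, it controls every element of $Aw$, as the definition of $L_\beta(A)$ requires. The corresponding estimate in [1, Lemma 4.4] concerns only one selected element.

Theorem 3.1 is now proved. Theorem 3.2 needs one more consequence of (8).

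**LEMMA 4.5.** *Under **A3**, every $y\in\mathcal S$ satisfies $\limsup_{k\to\infty}\|x^k\|\le\|y\|$.*

**Proof.** Let $y$ solve (1) with $\zeta\in Ay$, and take $z^k$ from (F1). We use the notation of Lemma 4.2. The right side of (8) is now $o(\alpha_k)$.

If the assertion fails, then $\|x^k\|\ge\|z^k\|+\delta$ along a subsequence, for some $\delta>0$. Along it,

$$t_k\|x^k\|\ge\frac{r\|x^k\|}{1+2\|x^k\|}\ge\frac{r\delta}{1+2\delta},$$

so (8) gives

$$\langle\zeta-f,w^k-z^k\rangle+\frac{r\delta^2}{1+2\delta}\,\alpha_k\le o(\alpha_k). \tag{11}$$

The points $w^k\in\Omega_k$ are bounded. By reflexivity and (F2), there are $u^k\in\Omega$ with $(w^k-u^k)/\alpha_k\rightharpoonup0$ along a further subsequence. Write

$$\langle\zeta-f,w^k-z^k\rangle=\langle\zeta-f,u^k-y\rangle+\langle\zeta-f,w^k-u^k\rangle+\langle\zeta-f,y-z^k\rangle.$$

The first term on the right is nonnegative by the choice of $\zeta$, and the other two are $o(\alpha_k)$. Dividing (11) by $\alpha_k$ and passing to the limit gives $r\delta^2/(1+2\delta)\le0$, a contradiction. □

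**Proof of Theorem 3.2.** If $\{x^k\}$ is bounded, then $\mathcal S\ne\emptyset$ by Theorem 3.1(a). Conversely, if $\mathcal S\ne\emptyset$, Lemma 4.5 gives $\limsup\|x^k\|\le\|\bar x\|$, so $\{x^k\}$ is bounded. Each of its weak accumulation points lies in $\mathcal S$ by Lemma 4.3 and has norm at most $\|\bar x\|$, so it equals $\bar x$. Hence $x^k\rightharpoonup\bar x$. Weak lower semicontinuity of the norm then gives $\|x^k\|\to\|\bar x\|$. This proves (a), and (b) follows from the Kadeč-Klee property. Part (c) follows from (a), (b) and Theorem 3.1(c). □
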